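\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Latent Genetic Regression with Fewer Families than Traits:\\ The Minimax Rate at Every Genetic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Latent genetic regression uses family data to predict the genetic component of one trait from the genetic components of $p$ others. We determine how many families it requires. We work in the Gaussian additive genetics and common environment model, with $n$ independent groups of relatives, each of bounded size and each identifying the genetic covariance. Covariance matrices and regression coefficients have bounded norm, and the genetic covariance of the predictors has rank at most $k$. For all $n$, $p$ and $k\le p$, the minimax rate, in probability, of the excess genetic prediction error is
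\[
\frac{\min\{1,\;p^{k/(2k+1)}/\sqrt n\}}{\min\{k,\ell\}^2},\qquad \ell=1+\frac{\log(p/k)}{\log(e+p/n)} .
\]
No sparsity, eigenvalue gap or lower bound on heritability is assumed. A polynomial-time estimator attains this rate without knowing $k$. For fixed $k$, uniform consistency is therefore possible if and only if $n\gg p^{2k/(2k+1)}$, far fewer families than traits. In contrast, if $n\ll p$ and the unique environmental covariance is bounded below, ridge regression based on the truncated or constrained Haseman--Elston covariance estimate explains a vanishing amount of genetic variance, whatever its tuning.
\end{abstract}

\section{Introduction}

Twin and family studies now measure thousands of traits on a few hundred families. Relatedness makes it possible to study the genetic components of these traits, although the components are never observed. A basic question is how well the genetic part of one trait can be predicted from the genetic parts of the others. Geneticists often model genetic variation as confined to a few directions (Kirkpatrick and Meyer, 2004), and the usual strategy is to estimate the genetic covariance, or its leading directions, and then regress. We show that the regression can be learned from far fewer families than traits, and we find how many are needed.

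\subsection{Motivating problem}

Motwani, Shojaie, Rokem and Lila (2025) introduced latent genetic regression to relate structural and functional brain connectivity. Their data comprise 955 subjects and several thousand structural predictors. They estimate the genetic covariance by restricted multivariate Haseman--Elston regression (mvREHE), substitute it into a penalized least squares criterion, and score the fitted coefficients by their genetic $R^2$. Their theory gives consistency of the covariance estimate when the number of traits is fixed. It leaves open whether any method can approach the best genetic $R^2$ when traits outnumber subjects.

This is not an ordinary regression problem. Environmental variation contaminates the training data in all $p$ directions, but it is absent from the criterion by which a fit is judged. A coefficient vector can thus be very noisy and still have nearly optimal genetic $R^2$.

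\subsection{Related literature}

High-dimensional theory for variance components has concentrated on the matrices themselves: their eigenvalues (Fan and Johnstone, 2019), principal components (Fan, Johnstone and Sun, 2018) and shrinkage estimates (Xie and Johnstone, 2026). Even with independent samples and isotropic noise, a dense principal subspace with bounded eigenvalues cannot be estimated consistently unless $n\gg p$ (Cai, Ma and Wu, 2013).

Genetic regression is also an errors-in-variables problem. High-dimensional guarantees for such problems typically require sparsity (Loh and Wainwright, 2012) or latent factors that dominate the noise (Agarwal et al., 2021; Bing et al., 2021; Meza and Singh, 2025). Dang, Patil and Rinaldo (2027) obtain sharp rates for prediction from noisy covariates when $p\asymp n$ and the noise vanishes. Here the noise does not vanish, the factors may be spectrally invisible, and prediction is from the latent covariates.

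The closest work in technique is Kong and Valiant (2018). They estimate the explained variance of an ordinary regression from a sublinear sample by combining polynomial approximation with unbiased estimates of the moments $\beta^\top\Sigma^j\beta$. We borrow both ideas. Chen, Liu and Mukherjee (2024) use related statistics for single coefficients, and Lu (2026) finds the minimax rate for a linear functional when $p/n$ is a constant above one. These targets are scalars, whereas ours is the whole regression function. Our estimator searches the Krylov space of partial least squares (Helland, 1988). Choosing a point of that space by its risk, instead of its training error, appears for ordinary regression in Lu, Goodhill and Hu (2026). Finally, our lower bound matches moments of $k$-atomic measures, as is done for finite mixtures (Wu and Yang, 2020).

\subsection{Contributions}

We determine the minimax rate of latent genetic regression, up to constants that do not depend on the sample size, dimension or rank, under the assumptions of Section~\ref{sec:model}. To our knowledge, neither this rate nor the threshold $p^{2k/(2k+1)}$ was known. The upper bound is attained by one estimator for all ranks, with unknown and unstructured environmental covariances. The lower bound holds even when those covariances are known. It covers estimators of arbitrarily large norm, which matters because we also show that estimators of bounded norm gain nothing from low rank.

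Section~\ref{sec:methods} gives the model and the estimator, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. Proofs are in the appendices.

\section{Methodology}\label{sec:methods}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a number or symmetric matrix is $(\cdot)_+$.

\subsection{Model and loss}\label{sec:model}

Each subject has $q=p+1$ traits: $p$ predictors, indexed by $\cS$, and one response, indexed by $\cF$. The sample consists of $n$ independent blocks of at most $s$ subjects. The data matrix $Y_i$ of block $i$ has one row per subject, and
\begin{equation}\label{eq:model}
\vect(Y_i)\sim\mathcal N\big(0,\ \Sigma_G\otimes K_i+\Sigma_C\otimes H_i+\Sigma_E\otimes I\big).
\end{equation}
The kinship and household matrices $K_i,H_i$ are known and positive semidefinite with unit diagonal. We assume that each block identifies $\Sigma_G$, in the sense that there are symmetric matrices $A_i$ with
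\begin{equation}\label{eq:design}
\tr(A_iK_i)=1,\qquad \tr(A_iH_i)=\tr(A_i)=0,\qquad \|A_i\|_F\le a .
\end{equation}
Then $S_i=Y_i^\top A_iY_i$ is unbiased for $\Sigma_G$. For example, a block may consist of one monozygotic and one dizygotic pair. Giving weight $1$ to the two entries linking the former and $-1$ to the two linking the latter yields $s=4$ and $a=2$.

Put $\Sigma=\Sigma_G^{\cS\cS}$ and $b=\Sigma_G^{\cS\cF}$, and let $\beta^*$ be the minimum-norm solution of $\Sigma\beta=b$. The genetic $R^2$ of a vector $\beta$ is $R_G^2(\beta)=(2\beta^\top b-\beta^\top\Sigma\beta)/\Sigma_G^{\cF\cF}$. Our loss is the excess genetic prediction error
\[
\cL(\beta)=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)=\Sigma_G^{\cF\cF}\{R_G^2(\beta^*)-R_G^2(\beta)\}.
\]
For $1\le k\le p$, the parameter space is
\[
\Theta_k=\big\{(\Sigma_G,\Sigma_C,\Sigma_E):\ 0\preceq\Sigma_G,\Sigma_C,\Sigma_E\preceq I,\ \ \rank\Sigma\le k,\ \ |\beta^*|\le1\big\}.
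\]

\subsection{Estimation of the genetic regression}

The vector $\beta^*$ is a combination of $b,\Sigma b,\dots,\Sigma^{k-1}b$. We estimate such vectors without bias, by never using a block twice in one product, and choose the combination by a penalized unbiased estimate of its loss. When $p$ is small relative to $n$, a pilot ridge fit first removes the large eigenvalues.

Fix a tuning constant $\kappa\ge1$ and set
\[
\lambda=\kappa\sqrt{p/n},\qquad D=\lfloor \log p/\log(e+p/n)\rfloor .
\]
Note that $D\le\min\{\log p,1+\log n\}$. If $n<20$ we return $\hat\beta=0$. Otherwise $2D+1\le\lfloor n/2\rfloor$, and we proceed as follows.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item If $\lambda\ge1$, set $\beta_0=0$ and $B=I_p$. Otherwise, let $\bar S$ be the average of the first $\lceil n/2\rceil$ matrices $S_i$, and set
\[
R=(\bar S^{\cS\cS})_++\lambda I,\qquad \beta_0=R^{-1}\bar S^{\cS\cF},\qquad B=\lambda^{1/2}R^{-1/2}.
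\]
\item For each $j\le2D+1$, form $j$ disjoint groups of $\lfloor\lfloor n/2\rfloor/j\rfloor$ blocks from the last $\lfloor n/2\rfloor$ blocks. With $\bar S_g$ the average of $S_i$ over group $g$, put
\[
T_g=\lambda^{-1}B\bar S_g^{\cS\cS}B,\qquad t_g=\lambda^{-1}B(\bar S_g^{\cS\cF}-\bar S_g^{\cS\cS}\beta_0).
\]
Averaging over permutations $\pi$ of the groups, compute
\begin{align*}
\hat v_j&=\frac1{j!}\sum_\pi T_{\pi(1)}\cdots T_{\pi(j-1)}t_{\pi(j)} &&(j\ge1),\\
\hat m_j&=\frac1{j!}\sum_\pi t_{\pi(1)}^\top T_{\pi(2)}\cdots T_{\pi(j-1)}t_{\pi(j)} &&(j\ge2).
\end{align*}
From the single group for $j=1$, also compute $\hat k=\tr T_1$.
\item With $\hat\varepsilon=\kappa(p^{-1/2}+\hat k_+/p)$, let $\hat c\in\R^D$ minimize
\begin{equation}\label{eq:crit}
\sum_{i,j=1}^Dc_ic_j\hat m_{i+j+1}-2\sum_{j=1}^Dc_j\hat m_{j+1}+\hat\varepsilon\sum_{j=1}^D64^jc_j^2 ,
\end{equation}
taking $\hat c=0$ if there is no unique minimizer. Return $\hat\beta=\beta_0+B\sum_{j=1}^D\hat c_j\hat v_j$.
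\end{enumerate}

A recursion over subsets of groups, as in color coding (Alon, Yuster and Zwick, 1995), evaluates the sums in step 2 with $O(j2^j)$ matrix--vector products. Since $D\le\log p$, the running time is polynomial. If $p\ge n^{1+\eta}$ for a fixed $\eta>0$, then $D$ is bounded and $B=I$, so the time is $O(np)$, linear in the size of the data.

\section{The minimax rate}\label{sec:results}

Define
\[
\rho(n,p,k)=\frac{\min\{1,\;p^{k/(2k+1)}/\sqrt n\}}{\min\{k,\ell\}^2},\qquad \ell=1+\frac{\log(p/k)}{\log(e+p/n)} .
\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model} and \eqref{eq:design}, and let $\delta\in(0,1)$. There is $\kappa_0(s,a,\delta)$ such that, for $\kappa\ge\kappa_0$, Algorithm 1 satisfies
\[
\sup_{\Theta_k}\PP\big\{\cL(\hat\beta)>C\rho(n,p,k)\big\}\le\delta
\]
for all $n\ge1$ and $1\le k\le p$. The constant $C$ depends only on $s,a,\delta,\kappa$.
\end{theorem}

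\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model}. There is $c>0$, depending only on $s$, such that for all $n\ge1$ and $1\le k\le p$, every estimator $\tilde\beta$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\Theta_k}\PP\big\{\cL(\tilde\beta)\ge c\rho(n,p,k)\big\}\ge\tfrac1{40}.
\end{equation}
Moreover, for every $R\ge1$,
\begin{equation}\label{eq:norm}
\sup_{\Theta_1}\PP\big\{\cL(\tilde\beta)\ge c\min\{1,R^{-1}\sqrt{p/n}\}\ \text{ or }\ |\tilde\beta|>R\big\}\ge\tfrac1{40}.
\end{equation}
Both bounds hold even if it is known that $\Sigma_C=0$ and $\Sigma_E=I$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Call an estimator uniformly consistent if its loss tends to zero in probability, uniformly over $\Theta_k$. The following consequences are read off from $\rho$.

\begin{cor}
Assume \eqref{eq:model} and \eqref{eq:design} with $s,a$ fixed, and let $n\to\infty$.
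\begin{enumerate}
\item For fixed $k$, a uniformly consistent estimator exists if and only if $n/p^{2k/(2k+1)}\to\infty$.
\item If $p\asymp n$, a uniformly consistent estimator exists if and only if $k/p\to0$.
\item With no rank restriction, the minimax rate is $\min\{1,\sqrt{p/n}\}$.
\end{enumerate}
\end{cor}

For sufficiency in the first two parts, apply Theorem~\ref{thm:upper} with $\delta\to0$ slowly enough that $C\rho\to0$.

The exponent has a simple explanation. The best combination of $b,\dots,\Sigma^{k-1}b$ is determined by the moments $\beta^{*\top}\Sigma^j\beta^*$ with $2\le j\le 2k+1$. As in Kong and Valiant (2018), the $j$th moment can be estimated with variance of order $p^{j-1}/n^j$ when $p\ge n$. The last one thus becomes estimable at $n=p^{2k/(2k+1)}$. Theorem~\ref{thm:lower} shows that no method can do without it.

By \eqref{eq:norm}, an estimator confined to a fixed ball cannot improve on the unrestricted rate even at rank one, although $\beta^*$ lies in the unit ball. Plug-in ridge regression is such an estimator when $p\gg n$, as we now show. Let $Y$ stack the $Y_i$, and let $N$ be its number of rows.

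\begin{prop}\label{prop:ridge}
Assume \eqref{eq:model} with a parameter in $\Theta_p$ such that $\Sigma_E\succeq\gamma I$, $\gamma>0$, and let $p\ge N+2$. Let $\hat\Sigma_G=Y^\top MY$ for any data-dependent $M\succeq0$, and put $\hat\beta_\nu=(\hat\Sigma_G^{\cS\cS}+\nu I)^{-1}\hat\Sigma_G^{\cS\cF}$. Then
\[
\E\sup_{\nu>0}|\hat\beta_\nu|^2\le\frac{3N}{\gamma(p-N-1)},\qquad \Sigma_G^{\cF\cF}R_G^2(\hat\beta_\nu)\le2|\hat\beta_\nu| .
\]
\end{prop}

The proof is in Appendix~\ref{app:ridge}. Every positive semidefinite matrix with range in the row space of $Y$ has the form $Y^\top MY$. This includes the eigenvalue-truncated Haseman--Elston estimator and, by Proposition 1 of Motwani et al.\ (2025), mvREHE. Suppose that $k$ is fixed, that $\gamma$ and $\Sigma_G^{\cF\cF}$ are bounded below, and that $p^{2k/(2k+1)}\ll n\ll p$. Then the genetic $R^2$ of plug-in ridge regression tends to zero under any tuning, while Algorithm 1 approaches the oracle value $R_G^2(\beta^*)$ with probability at least $1-\delta$.

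\section{Discussion}\label{sec:discussion}

Within the model studied here, a genetic regression can be learned without first learning the genetic covariance. Each additional genetic factor raises the exponent of the required number of families, through $2/3,4/5,6/7,\dots$. The gain comes from tolerating large errors in directions that carry no genetic variance. For the same reason, the fitted coefficients are meant for genetic values and need not predict well from observed phenotypes.

The results assume Gaussian data, bounded blocks and bounded norms. The constants have not been optimized, and we have not studied numerical performance. Proposition~\ref{prop:ridge} concerns ridge regression on the covariance scale. It does not contradict the empirical findings of Motwani et al.\ (2025), who work on the correlation scale with traits whose covariance may have large eigenvalues. The corresponding rates under sparse or tensor structure on $\beta^*$ are not addressed here.

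\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. \emph{J. Amer. Statist. Assoc.} 116.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.

Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.

Bobkov, S. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

Dang, H., Patil, P. and Rinaldo, A. (2027). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

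Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.

Fan, Z. and Johnstone, I. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. \emph{Ann. Statist.} 47.

Fan, Z., Johnstone, I. and Sun, Y. (2018). Spiked covariances and principal components analysis in high-dimensional random effects models. arXiv:1806.09529.

Helland, I. (1988). On the structure of partial least squares regression. \emph{Comm. Statist. Simulation Comput.} 17.

Kirkpatrick, M. and Meyer, K. (2004). Direct estimation of genetic principal components. \emph{Genetics} 168.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data. \emph{Ann. Statist.} 40.

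Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Lu, T., Goodhill, G. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

Motwani, K., Shojaie, A., Rokem, A. and Lila, E. (2025). Genetic regression analysis of human brain connectivity using an efficient estimator of genetic covariance. arXiv:2512.08756.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Xie, R. and Johnstone, I. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
\par}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Notation introduced in an appendix is local to it. Here $\sigma=\sqrt{p/n}$, and $C$ denotes constants depending only on $s,a,\delta,\kappa$. For $n<20$ we have $\cL(0)\le1$ and $\rho\ge n^{-1/2}(2+\log n)^{-2}$, so assume $n\ge20$.

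\subsection{The pilot step}

Put $\Psi=B\Sigma B/\lambda$, $\theta=B^{-1}(\beta^*-\beta_0)$ and $\mu=\min\{1,1/\lambda\}$. Then $\rank\Psi\le k$ and
\begin{equation}\label{eq:rescale}
\cL(\beta_0+Bx)=\lambda|\Psi^{1/2}(x-\theta)|^2 .
\end{equation}
We claim that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:pilot}
\|B\|\le1,\qquad\|\Psi\|\le\mu,\qquad|\theta|\le3,\qquad|\beta_0|\le4 .
\end{equation}
This is immediate if $\lambda\ge1$. Otherwise $p<n$. For a unit vector $u$, the variables $u^\top S_iu$ are independent Gaussian quadratic forms whose subexponential norms are bounded in terms of $s,a$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^q$ give $\|\bar S-\Sigma_G\|\le C(s,a,\delta)\sigma\le\lambda/2$ with probability at least $1-\delta/4$, once $\kappa_0$ is large.

On this event $\|(\bar S^{\cS\cS})_+-\Sigma\|\le\lambda$. Hence $\Sigma\preceq R$, that is, $\Psi\preceq I$. Also
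\[
|R(\beta^*-\beta_0)|=|(R-\Sigma)\beta^*+b-\bar S^{\cS\cF}|\le3\lambda .
\]
Since $R\succeq\lambda I$, the remaining claims follow. From now on we condition on the first $\lceil n/2\rceil$ blocks and assume \eqref{eq:pilot}. Then $\E T_g=\Psi$ and $\E t_g=\Psi\theta$.

\subsection{Variance of the product statistics}

The next lemma has only exponential dependence on $j$. This is what makes the final bound uniform in $k$.

\begin{lemma}\label{lem:var}
Put $m_j=\theta^\top\Psi^j\theta$. If $\kappa$ exceeds a constant depending on $s,a$, then for $j\le2D+1$,
\[
\E(\hat m_j-m_j)^2\le\frac{4^j}p,\qquad \E|\Psi^{1/2}(\hat v_j-\Psi^j\theta)|^2\le\frac{4^j\tr\Psi}p,\qquad\E(\hat k-\tr\Psi)^2\le1 .
\]
\end{lemma}

\begin{proof}
The matrices $\xi_g=(\bar S_g-\Sigma_G)/\lambda$ are independent and centered. Wick's formula gives
\begin{equation}\label{eq:wick}
\cov([\xi_g]_{i_1i_2},[\xi_g]_{i_3i_4})=\sum_{x,y\in\{G,C,E\}}c^g_{xy}\big([\Sigma_x]_{i_1i_3}[\Sigma_y]_{i_2i_4}+[\Sigma_x]_{i_1i_4}[\Sigma_y]_{i_2i_3}\big).
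\end{equation}
For a single $S_i$ the coefficients are $\tr(A_iD_xA_iD_y)$, with $D_x,D_y\in\{K_i,H_i,I\}$, and are bounded by $a^2s^2$. Each group has at least $n/(6j)$ blocks, so $|c_{xy}^g|\le6a^2s^2j/(\kappa^2p)$. For $j=1$ this gives $\E(\hat k-\tr\Psi)^2\le108a^2s^2q/(\kappa^2p)\le1$.

Now consider $\hat m_j$, or $f^\top\hat v_j$ for a unit vector $f$. Write each of the $j$ factors as its mean plus noise and expand. The term without noise is the target. The term with noise in a given set of $l\ge1$ positions is
\[
U=\frac1{(j)_l}\sum_{g}F(g),\qquad F(g)=u^\top\xi_{g_1}B_1\xi_{g_2}\cdots B_{l-1}\xi_{g_l}v .
\]
Here $g$ runs over the $(j)_l=j!/(j-l)!$ tuples of distinct groups. The vectors $u,v$ and matrices $B_i$ are deterministic and do not depend on $g$. By \eqref{eq:pilot}, $\|B_i\|\le1$ and $|u|,|v|\le5$. Moreover $\E F(g)F(g')=0$ unless $g'$ is a reordering of $g$.

Fix $g$ and a reordering $g'$, and apply \eqref{eq:wick} to each $\xi_{g_i}$. This requires a choice of $(x,y)$ and of one of the two summands, which identifies the two index slots of $\xi_{g_i}$ in $F(g')$ with those in $F(g)$. The product $F(g)$, closed into a trace by $vu^\top$, defines a perfect matching of the $2l$ slots. The product $F(g')$ defines a second one.

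Summing over indices gives one trace for each cycle in the union of the two matchings. All matrices in these traces have norm at most one, apart from the two closing matrices of rank one. A cycle without a closing matrix contributes at most $q$, and the other cycles together contribute at most $|u|^2|v|^2$. The product of traces is thus at most $625\,q^{\#\mathrm{cycles}-1}$ in absolute value.

The reordering and the identifications can be recovered from the second matching and the slot at which $F(g')$ starts. So each matching arises at most $2l$ times. By Wick's formula, the sum of $q^{\#\mathrm{cycles}}$ over all second matchings is $\E(\chi_q^2)^l=q(q+2)\cdots(q+2l-2)$. Therefore
\[
\E U^2\le\frac{625\cdot2l}{(j)_l}\Big(\frac{54a^2s^2j}{\kappa^2p}\Big)^l(q+2l)^{l-1}\le\frac{625}p\Big(\frac{C_1}\kappa\Big)^{2l},
\]
with $C_1=C_1(s,a)$. We used $(j)_l\ge(j/e)^l$ and $l\le1+2\log p\le2p$.

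Summing over sets of positions, the $L^2$ error is at most $25\{(1+C_1/\kappa)^j-1\}/\sqrt p$. By convexity this is at most $2^j/\sqrt p$ when $\kappa\ge25C_1$. The bound for $\hat v_j$ follows by letting $f$ run over an eigenbasis of $\Psi$.
\end{proof}

\subsection{An oracle inequality}

Identify $c\in\R^D$ with the polynomial $r(x)=\sum_{j=0}^Dr_jx^j=1-\sum_{j=1}^Dc_jx^j$. Put
\[
\|r\|_*^2=\sum_{j=0}^D64^jr_j^2,\qquad \mathcal B(r)=\theta^\top\Psi r(\Psi)^2\theta,\qquad\varepsilon=p^{-1/2}+\tr\Psi/p,
\]
and
\[
Z_1=\sum_{j=2}^{2D+1}4^{-j}|\hat m_j-m_j|,\qquad Z_2=\sum_{j=1}^D4^{-j}|\Psi^{1/2}(\hat v_j-\Psi^j\theta)| .
\]
By Lemma~\ref{lem:var} and Markov's inequality, with probability at least $1-3\delta/4$,
\[
Z_1\le\frac2{\delta\sqrt p},\qquad Z_2\le\frac{4\sqrt\varepsilon}\delta,\qquad|\hat k-\tr\Psi|\le\frac4\delta .
\]
On this event, if $\kappa\ge24/\delta$, then $\varepsilon\le\hat\varepsilon\le C\varepsilon$ and $6Z_1\le\hat\varepsilon/2$.

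Cauchy--Schwarz gives $(\sum_j4^j|r_j|)^2\le\frac43\|r\|_*^2$. Hence the first two sums in \eqref{eq:crit} differ from $\mathcal B(r)-m_1$ by at most $4Z_1(\sum_j4^j|r_j|)^2\le\frac12\hat\varepsilon\|r\|_*^2$. After adding the constant $m_1+\hat\varepsilon$, the criterion lies between
\[
\mathcal B(r)+\tfrac12\hat\varepsilon\|r\|_*^2\qquad\text{and}\qquad\mathcal B(r)+\tfrac32\hat\varepsilon\|r\|_*^2 .
\]
It is therefore a coercive quadratic, with a unique minimizer $\hat r$. By \eqref{eq:rescale}, $\cL(\hat\beta)/\lambda\le2\mathcal B(\hat r)+\frac83Z_2^2\|\hat r\|_*^2$. Consequently,
\begin{equation}\label{eq:oracle}
\cL(\hat\beta)\le C\lambda\min\big\{\mathcal B(r)+\varepsilon\|r\|_*^2:\ r(0)=1,\ \deg r\le D\big\}.
\end{equation}

\subsection{Two comparison polynomials}

If $r(0)=1$ and all roots $y_i$ of $r$ are positive, then $\|r\|_*\le\prod_i(1+8/y_i)$. For $d\ge0$ and $\eta>0$, define the classical Chebyshev-type polynomial $r_{d,\eta}$ of degree $d$ by
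\[
r_{d,\eta}(x)=\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi},\qquad x=(2d+1)^2\eta\sin^2\phi .
\]
It satisfies $r_{d,\eta}(0)=1$ and $xr_{d,\eta}(x)^2\le\eta$ on $[0,(2d+1)^2\eta]$. Its $i$th root corresponds to $\phi=i\pi/(2d+1)$ and is at least $4i^2\eta$.

\emph{A bound valid for every $k$.} Take $d=\lfloor\log(p/k)/\{6\log(282/\mu)\}\rfloor$. Since $1/\mu=\max\{1,\kappa\sigma\}$, we have $d\le D$ and $\ell\le C(d+1)$. Take $r=r_{d,\eta}$ with $\eta=\mu/(2d+1)^2$, so that $\mathcal B(r)\le9\eta$. If $d\ge1$, then
\[
\|r\|_*\le\prod_{i=1}^d\frac{19d^2}{i^2\mu}\le\Big(\frac{141}\mu\Big)^d,\qquad\varepsilon\le2\sqrt{k/p}\le2\Big(\frac\mu{282}\Big)^{3d},
\]
so $\varepsilon\|r\|_*^2\le\mu/d^2$. If $d=0$, then $r=1$ and $\varepsilon\le(\kappa+1)\mu$. In both cases \eqref{eq:oracle} gives
\begin{equation}\label{eq:cheb}
\cL(\hat\beta)\le C\min\{1,\sigma\}/\ell^2 .
\end{equation}
Put $\alpha=p^{-1/(4k+2)}$, so that $\rho=\min\{1,\sigma\alpha\}/\min\{k,\ell\}^2$. If $\alpha>1/46$ or $\sigma\alpha>1$, then \eqref{eq:cheb} proves the theorem.

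\emph{The remaining case.} Suppose $\alpha\le1/46$ and $\sigma\alpha\le1$. Then $e+\sigma^2\le2\alpha^{-2}\le p^{1/k}$, so $k\le D\le\sqrt p$ and $\varepsilon\le2p^{-1/2}=2\alpha^{2k+1}$.

Let $x_1\le\dots\le x_k$ be the $k$ largest eigenvalues of $\Psi$, and put $\eta=46\alpha/k^2$. Let $d$ be the largest index with $x_d\le(2d+1)^2\eta$, or $d=0$ if there is none. Take
\[
r(x)=r_{d,\eta}(x)\prod_{i>d}(1-x/x_i).
\]
This polynomial vanishes at $x_i$ for $i>d$. At the other eigenvalues, the product lies in $[0,1]$. Hence $\mathcal B(r)\le9\eta$. The roots of $r$ can be listed so that the $i$th is at least $4i^2\eta$, which gives
\[
\|r\|_*\le\prod_{i=1}^k\frac{3k^2}{46\alpha i^2}\le(2\alpha)^{-k}.
\]
Thus $\varepsilon\|r\|_*^2\le2\alpha4^{-k}$, and \eqref{eq:oracle} gives $\cL(\hat\beta)\le C\sigma\alpha/k^2\le C\rho$. \qed

\section{Proof of Proposition \ref{prop:ridge}}\label{app:ridge}

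We use the following standard fact here and in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:dist}
Let $V=V_0+\sqrt\gamma Z$ be $p\times k$ with $k\le p$, where $V_0$ is fixed and $Z$ has independent standard normal entries. Then $V$ has full column rank almost surely. For fixed $x\ne0$, the ratio $|x|^2/\{x^\top(V^\top V)^{-1}x\}$ stochastically dominates $\gamma\chi^2_{p-k+1}$.
\end{lemma}

\begin{proof}
Full rank holds because $V$ has a density. After a rotation, assume $x=e_1$. The ratio is the squared distance from the first column to the span of the others. Given the others, it is $\gamma$ times a noncentral $\chi^2_{p-k+1}$ variable.
\end{proof}

Write $Y=(X,y)$. Since $\Sigma_E\succeq\gamma I$, we can write $X=X_0+\sqrt\gamma Z$ with $Z$ independent of $(X_0,y)$. The vector $\beta_{\rm int}=X^\top(XX^\top)^{-1}y$ satisfies $X\beta_{\rm int}=y$, so
\[
\hat\beta_\nu=(X^\top MX+\nu I)^{-1}X^\top MX\beta_{\rm int},\qquad|\hat\beta_\nu|^2\le|\beta_{\rm int}|^2=y^\top(XX^\top)^{-1}y .
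\]
Apply Lemma~\ref{lem:dist} to $X^\top$, given $(X_0,y)$. The first claim follows from $\E|y|^2\le3N$ and $\E(1/\chi^2_{p-N+1})=1/(p-N-1)$. The second follows from $|b|\le1$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct priors under which the posterior of the genetic loadings is essentially Gaussian. Its covariance penalizes estimators of large norm. Its mean forces every other estimator to act on the genetic spectrum like a polynomial of low degree. Finally, no such polynomial is accurate for all of three spectra that the data cannot distinguish.

\subsection{A polynomial inequality}

For $t\in[0,1]$, let $\Delta_t$ be the $d\times d$ tridiagonal matrix with quadratic form
\[
x^\top\Delta_tx=x_1^2+\sum_{i=1}^{d-1}(x_{i+1}-x_i)^2+tx_d^2 .
\]
Cauchy--Schwarz gives $x_i^2\le i\,x^\top\Delta_tx$, so the eigenvalues lie in $[d^{-2},4]$. Direct substitution gives $(\Delta_t^{-1}e_1)_i=1-it/(1+td)\in[0,1]$. Define
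\[
\mathcal E_t(r)=e_1^\top\Delta_t^{-1}r(\Delta_t)^2e_1 .
\]
Then $\mathcal E_t(r)^{1/2}$ is a seminorm in $r$, bounded by $\sup_{[0,4]}|r|$.

\begin{lemma}\label{lem:poly}
Let $r$ be a real polynomial with $r(0)=1$.
\begin{enumerate}
\item If $\deg r<d$, then $\mathcal E_0(r)\ge1/d$.
\item If $\deg r\le2d$, then $\mathcal E_t(r)\ge1/(4608d)$ for some $t\in\{0,1/(2d),1/d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $x=\Delta_0^{-1}r(\Delta_0)e_1$. Since $e_d^\top\Delta_0^je_1=0$ for $0\le j\le d-2$, we have $x_d=1$. Hence $\mathcal E_0(r)=x^\top\Delta_0x\ge1/d$.

For the second part, define $\phi_{-1}=0$, $\phi_0=1$ and $\phi_{i+1}(x)=(2-x)\phi_i(x)-\phi_{i-1}(x)$. Write $\phi=\phi_{d-1}$. By induction, $\phi_i(0)=i+1$, $\phi_i(\Delta_t)e_1=e_{i+1}$ for $i<d$, and
\[
\phi_d^2-(2-x)\phi_d\phi+\phi^2=1,\qquad\chi_t(x):=\det(\Delta_t-xI)=\phi_d(x)-(1-t)\phi(x).
\]
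At an eigenvalue $x$ of $\Delta_t$, these identities give $\phi(x)^2\{t^2+(1-t)x\}=1$. For $t\le1/d$ it follows that
\begin{equation}\label{eq:phi}
\frac1{x\phi(x)^2}\le2 .
\end{equation}
The eigenvalues are simple. They are distinct for distinct $t$, because $\chi_{t'}(x)=(t'-t)\phi(x)\ne0$.

Put $g=\sum_{i=0}^{d-1}\phi_i$. Then $g(0)=d(d+1)/2$ and $|g(\Delta_t)e_1|^2=d$. Consider the rational function
\[
\frac{r(x)g(x)}{x\,\chi_0(x)\chi_{1/(2d)}(x)\chi_{1/d}(x)} .
\]
It is $O(x^{-2})$ at infinity, so its residues sum to zero. Since $\chi_t(0)=1+td$, the residue at zero is $g(0)/3$. By Cramer's rule,
\[
1/\chi_t(x)=e_1^\top(\Delta_t-xI)^{-1}e_d=e_1^\top(\Delta_t-xI)^{-1}\phi(\Delta_t)e_1 .
\]
Using this to evaluate the other residues gives
\[
\frac{g(0)}3=\sum_tw_t\,e_1^\top r(\Delta_t)g(\Delta_t)\Delta_t^{-1}\phi(\Delta_t)^{-1}e_1,\qquad w_t=\prod_{t'\ne t}\frac1{t'-t}.
\]
Here $\sum_t|w_t|=8d^2$. By Cauchy--Schwarz and \eqref{eq:phi}, the $t$th quadratic form is at most $\{2d\,\mathcal E_t(r)\}^{1/2}$ in absolute value. Hence $d^2/6\le8d^2\{2d\max_t\mathcal E_t(r)\}^{1/2}$, which is the claim.
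\end{proof}

\subsection{Reduction to independent observations}

Put $N=sn$. Consider an experiment in which we observe $(X,y)\in\R^{N\times p}\times\R^N$ with independent $\mathcal N(0,I+\Gamma)$ rows, where $0\preceq\Gamma\preceq2I$. Let $K$ be the full kinship matrix, so that $\|K\|\le s$, and put $\vartheta=1/(2s)$. Let $W$ consist of as many rows of $(X,y)$ as there are subjects, and let $Z$ be an independent standard Gaussian matrix. Then
\[
(\vartheta K)^{1/2}W+(I-\vartheta K)^{1/2}Z
\]
follows \eqref{eq:model} with $(\Sigma_G,\Sigma_C,\Sigma_E)=(\vartheta\Gamma,0,I)$. It therefore suffices to bound the loss of randomized estimators in this experiment. We treat the randomization as part of the data.

From now on let
\[
\sigma=\sqrt{p/N},\qquad m=\min\{N,p\},\qquad M=\max\{N,p\},\qquad k_0=\lceil m/2\rceil,
\]
and define $\ell$ and $\rho$ with $N$ in place of $n$. This changes them by factors depending only on $s$. Let $1\le d\le k\le k_0$, let $c>0$ be a small absolute constant, and consider three cases:
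\[
\begin{array}{llll}
\text{(a)}& d\le k, & \tau=c\min\{1,\sigma(k/p)^{1/(2d)}\},&\mathcal T=\{0\};\\[2pt]
\text{(b)}& d=k, & \tau=c\min\{1,\sigma p^{-1/(4k+2)}\},&\mathcal T=\{0,1/(2d),1/d\};\\[2pt]
\text{(c)}& d=k=1, & \tau=c\min\{1,\sigma/R\},&\mathcal T=\{0\}.
\end{array}
\]
We will prove the following statement.

\medskip\noindent\textbf{Claim.} \emph{There is an absolute $c'>0$ such that, in each case and for every estimator, some parameter $(\vartheta\Gamma,0,I)\in\Theta_k$ gives probability at least $1/40$ to the event $\{\cL(\tilde\beta)\ge c'\vartheta\tau/d^2\}$. In case (c), the event is replaced by its union with $\{|\tilde\beta|>R\}$.}
\medskip

The claim implies the theorem. Case (c) is \eqref{eq:norm}. For \eqref{eq:lower}, first let $k\le k_0$. If $k<\ell$, use (b). If $k\ge\ell$, use (a) with $d=\lceil\ell\rceil$. Then $(p/k)^{1/(2d)}\le(e+\sigma^2)^{1/2}$, so $\tau/d^2$ is at least a constant times $\min\{1,\sigma\}/\ell^2\ge\rho$.

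If $k>k_0$, use $\Theta_{k_0}\subset\Theta_k$. Since $p=m\max\{1,\sigma^2\}$, the value of $\ell$ at $k_0$ is bounded, and $p^{1/(4k_0+2)}\le2\max\{1,\sigma\}^{1/3}$. So $\rho(N,p,k_0)$ is at least a constant times $\min\{1,\sigma\}\ge\rho(N,p,k)$.

In proving the claim, we first choose a large absolute constant $A$ and then choose $c$ small in terms of $A$. The letter $C$ denotes constants depending only on $A$. Put $\epsilon=\tau/\sigma$, so that $\epsilon\max\{1,\sigma\}\le c$, and put $\eta=10^{-3}$.

\subsection{The parameters}

For $t\in\mathcal T$, define $k\times k$ matrices, $k$-vectors and a scalar by
\begin{gather*}
L=\tau(\Delta_t\oplus I_{k-d}),\qquad h=\frac{\tau e_1}{2A\sqrt d},\qquad\theta=L^{-1}h,\\
J=L(I+L)^{-1},\qquad f=(I+L)^{-1}h=J\theta,\qquad\omega=\tfrac12+h^\top f .
\end{gather*}
We show the dependence on $t$ only when needed. Then $|\theta|\le1/(2A)$, and
\[
h^\top f+f^\top\theta=h^\top\theta\le g_0:=\tau/(4A^2d).
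\]
Let $\mathcal V$ be the set of $V\in\R^{p\times k}$ of rank $k$ with $\|V\|\le A$ and $\theta^\top(V^\top V)^{-1}\theta\le A^2|\theta|^2$. Define
\[
\Omega=\begin{pmatrix}I-VJV^\top&-Vf\\-f^\top V^\top&\omega\end{pmatrix},
\]
and for $V\in\mathcal V$ put $\Gamma=\Omega^{-1}-I$.

Since $1-\omega-f^\top J^{-1}f=\frac12-h^\top\theta>0$, we have $I-\Omega\succeq0$. Also $\|I-\Omega\|\le\frac12+C\tau\le\frac23$. Hence $I-\Omega\preceq\Gamma\preceq2I$. With $J'=J+ff^\top/\omega$, block inversion gives $I+\Gamma^{\cS\cS}=(I-VJ'V^\top)^{-1}$ and
\[
\Gamma^{\cS\cS}=(I+\Gamma^{\cS\cS})VJ'V^\top,\qquad\Gamma^{\cS\cF}=(I+\Gamma^{\cS\cS})Vf/\omega .
\]
In particular, $\Gamma^{\cS\cS}$ has rank at most $k$ and norm at most $C\tau$.

Put $\psi=(\frac12+h^\top\theta)^{-1}$, so that $0\le2-\psi\le4g_0$ and $\psi J'\theta=f/\omega$. The vector $\psi V(V^\top V)^{-1}\theta$ therefore solves $\Gamma^{\cS\cS}\beta=\Gamma^{\cS\cF}$, and its norm is at most one. Thus $(\vartheta\Gamma,0,I)\in\Theta_k$. Since $\Gamma^{\cS\cS}\succeq VJV^\top\succeq\frac12VLV^\top$,
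\begin{equation}\label{eq:Lambda}
\cL(\tilde\beta)\ge\tfrac12\vartheta\Lambda_t,\qquad\Lambda_t:=|L^{1/2}(V^\top\tilde\beta-\psi\theta)|^2 .
\end{equation}

\subsection{A prior with a nearly Gaussian posterior}

Let $s_1\ge\dots\ge s_m$ be the singular values of $X$, and put
\[
\mathcal X=\{X:\max_i|s_i-\sqrt M|\le A\sqrt m\},\qquad U=(X^\top X-MI)/p,\qquad z=X^\top y .
\]
The eigenvalues of $U$ on the row space of $X$ are $u_i=(s_i^2-M)/p$. Any others equal $-1$. Since $Mm=Np$, on $\mathcal X$ we have $|u_i|\le3A^2/\sigma$.

Consider the following unnormalized density of $(V,X,y)$:
\begin{align}
&\exp\Big[-\tfrac12\tr\{(X,y)\Omega(X,y)^\top\}-\tfrac p2\|V\|_F^2-\tfrac{M-p}2\tr(VJV^\top)\Big]\label{eq:dens1}\\
&\quad=\exp\Big[-\tfrac12\|X\|_F^2-\tfrac\omega2|y|^2+z^\top Vf-\tfrac p2\big\{\|V\|_F^2-\tr(V^\top(I+U)VJ)\big\}\Big].\label{eq:dens2}
\end{align}
Let $P_t$ be its normalized restriction to $\{V\in\mathcal V\}$, and $Q_t$ its normalized restriction to $\{X\in\mathcal X\}$. By \eqref{eq:dens1}, under $P_t$ the rows of $(X,y)$ given $V$ are independent $\mathcal N(0,I+\Gamma)$. So $P_t$ is the joint law of the parameter and the data under a prior on $\mathcal V$.

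We next describe $Q_t$, which also shows that it is well defined. Express the rows of $V$ in a right singular basis of $X$, and let $y_i$ be the coordinates of $y$ in a left singular basis. By \eqref{eq:dens2}, these rows are independent and Gaussian given $(X,y)$. The row belonging to an eigenvalue $u$ of $U$ has precision $p(I+L)^{-1}(I-uL)$. For small $c$, we obtain
\begin{equation}\label{eq:post}
\frac I{2p}\preceq\cov(\vect V\mid X,y)\preceq\frac{2I}p,\qquad\bar V:=\E(V\mid X,y)=\frac1p\sum_{j\ge0}U^jz(L^jh)^\top .
\end{equation}

Integrating out $V$, the $y_i$ are independent centered Gaussians given $X$. Their precisions are $\omega$ for $i>m$ and $G_t(u_i)$ for $i\le m$, where, with $\nu=M/p-1$,
\begin{align*}
G_t(u)&=\omega-(1+\nu+u)\,h^\top(I+L)^{-1}(I-uL)^{-1}h\\
&=\frac12-\sum_{j\ge0}\gamma_j(u)\,h^\top L^jh,\qquad\gamma_j(u)=u^{j+1}+\nu\sum_{i=0}^j(-1)^iu^{j-i}.
\end{align*}
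Here $\nu=0$ if $\sigma\ge1$, and $\nu\le\sigma^{-2}$ otherwise. So for complex $|u|\le6A^2/\sigma$,
\begin{equation}\label{eq:terms}
|\gamma_j(u)\,h^\top L^jh|\le\max\{1,\sigma\}(C\epsilon)^{j+2}.
\end{equation}
In particular $|G_t(u)-\frac12|\le Cc\le\frac14$.

Finally, integrating out $y$, the density of $X$ relative to the standard Gaussian law is proportional to
\begin{equation}\label{eq:Xlaw}
1_{\mathcal X}\exp\Big\{-\sum_{i=1}^mH_t(u_i)\Big\},\qquad H_t(u)=\tfrac12\log\det(I-uL_t)+\tfrac12\log\{2G_t(u)\}.
\end{equation}

\begin{lemma}\label{lem:PQ}
Let $\mathcal G=\{|z|\le A^2\sqrt{Np}\}$. For $A$ large and then $c$ small, $Q_t(\mathcal G)\ge1-\eta$ and the total variation distance between $P_t$ and $Q_t$ is at most $2\eta$.
\end{lemma}

\begin{proof}
The two laws agree after conditioning on $\{V\in\mathcal V,X\in\mathcal X\}$. For the second claim it thus suffices to show $P_t(X\notin\mathcal X)\le\eta$ and $Q_t(V\notin\mathcal V)\le\eta$.

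Under $P_t$, given $V$, write $X=Z(I+\Gamma^{\cS\cS})^{1/2}$ with $Z$ standard Gaussian. The singular values of an $M\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt M$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this to $Z$, and to the restriction of $Z$ to the range of $\Gamma^{\cS\cS}$, which has dimension at most $k\le N$. For large $A$, with probability at least $1-\eta$,
\[
\max_i|s_i(Z)-\sqrt M|\le\tfrac A2\sqrt m,\qquad\|Z\Gamma^{\cS\cS}Z^\top\|\le C\tau N\le\sqrt{Mm}.
\]
As $XX^\top=ZZ^\top+Z\Gamma^{\cS\cS}Z^\top$, Weyl's inequality then gives $X\in\mathcal X$.

Under $Q_t$ we have $\E(|z|^2\mid X)\le4\sum_is_i^2\le16A^2Np$, so $Q_t(\mathcal G^c)\le16/A^2$. On $\mathcal G$,
\[
\|\bar V\|_F\le2|h||z|/p\le2A^2\epsilon\le1 .
\]
The upper covariance bound in \eqref{eq:post} and Jensen's inequality give $\E(\|V-\bar V\|\mid X,y)\le\sqrt{2/p}(\sqrt p+\sqrt k)\le3$. So on $\mathcal G$, the conditional probability that $\|V\|>A$ is at most $3/(A-1)$.

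The lower covariance bound lets us apply Lemma~\ref{lem:dist} conditionally, with $\gamma=1/(2p)$. Since $p'=p-k+1\ge p/2$, the probability that $\theta^\top(V^\top V)^{-1}\theta>A^2|\theta|^2$ is at most
\[
\PP(\chi^2_{p'}\le4p'/A^2)\le(4e/A^2)^{p'/2}\le4/A .
\]
Taking $A$ large completes the proof.
\end{proof}

\subsection{The three hypotheses are indistinguishable}

\begin{lemma}\label{lem:tv}
In case (b), for small $c$, the laws of $(X,y)$ under $Q_t$ and $Q_{t'}$ are within $\eta$ in total variation for all $t,t'\in\mathcal T$.
\end{lemma}

\begin{proof}
By Pinsker's inequality and the chain rule, it suffices to bound by $Cc^2$ the Kullback--Leibler divergences for $y$ given $X$ and for $X$.

A walk from index $1$ back to itself that uses the last diagonal entry of $\Delta_t$ has length at least $2k-1$. Hence $h^\top L_t^jh$ does not depend on $t$ for $j\le2k-2$. Also $\max\{1,\sigma\}=\sqrt{p/m}$ and $\epsilon^{2k+1}\le c^{2k+1}/\sqrt p$. So \eqref{eq:terms} gives
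\[
|G_t(u)-G_{t'}(u)|\le Cc/\sqrt m .
\]
If $N>m$, then $\sigma<1$, and similarly $|\omega_t-\omega_{t'}|\le(C\tau)^{2k+1}\le\sigma(C\epsilon)^{2k+1}\le Cc/\sqrt N$. All precisions of the $y_i$ lie in $[\frac14,\frac34]$, and their squared differences sum to at most $Cc^2$. This bounds the conditional divergence.

For $X$, the functions $H_t$ are analytic on $|u|\le6A^2/\sigma$, and there $|H_t|\le Cck$. Since $L_t-L_{t'}$ has rank one,
\[
\frac{\det(I-uL_t)}{\det(I-uL_{t'})}=1-u\tau(t-t')\,e_k^\top(I-uL_{t'})^{-1}e_k ,
\]
so $|H_t-H_{t'}|\le Cc$ on the same disc. On $\mathcal X$ we have $|du_i/ds_i|\le C/(\sigma\sqrt m)$ and $d^2u_i/ds_i^2\le2/(\sigma m)$. Cauchy's estimates now give
\[
\Big|\frac{d^2}{ds_i^2}H_t(u_i)\Big|\le\frac{Cck}m\le\frac12,\qquad\Big|\frac d{ds_i}(H_t-H_{t'})(u_i)\Big|\le\frac{Cc}{\sqrt m}.
\]

By \eqref{eq:Xlaw}, the likelihood ratio depends only on the ordered singular values. Their density is proportional to
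\[
\prod_{i<j}(s_i-s_j)(s_i+s_j)\prod_is_i^{M-m}\exp\{-s_i^2/2-H_t(u_i)\}
\]
on a convex set that does not depend on $t$. Its negative logarithm has Hessian at least $I/2$. For such a density $q_t$, the logarithmic Sobolev inequality states that
\[
\mathrm{KL}(q_{t'}\,\|\,q_t)\le\E_{q_{t'}}|\nabla\log(q_{t'}/q_t)|^2
\]
(Bobkov and Ledoux, 2000). The right side is at most $m(Cc/\sqrt m)^2$.
\end{proof}

\subsection{Proof of the claim}

Fix data with $X\in\mathcal X$ for which $\mathcal G$ holds. In case (c), assume also $|\tilde\beta|\le R$. We show that, for some $t\in\mathcal T$ and an absolute $c_1>0$,
\begin{equation}\label{eq:postloss}
\E_{Q_t}(\Lambda_t\mid\text{data})\ge c_1\tau/d^2 .
\end{equation}
By \eqref{eq:post} and $\tr L\ge k\tau$, the left side is at least
\[
|L^{1/2}(\bar V^\top\tilde\beta-\psi\theta)|^2+\frac{k\tau}{2p}|\tilde\beta|^2 .
\]
We may therefore assume $|\tilde\beta|^2\le p/k$.

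Define the power series
\[
\tilde r(x)=1-\frac1{2p}\sum_{j\ge1}\tau^j(\tilde\beta^\top U^{j-1}z)\,x^j ,
\]
which does not depend on $t$. The vector $z$ lies in the row space of $X$, and $|z|/p\le A^2/\sigma$. So for $j\ge1$, the $j$th term is at most $|\tilde\beta|(12A^2\epsilon)^j$ in absolute value on $[0,4]$. By \eqref{eq:post},
\[
\bar V^\top\tilde\beta-\psi\theta=-2\tilde r(L/\tau)\theta+(2-\psi)\theta,\qquad|L^{1/2}\tilde r(L/\tau)\theta|^2=g_0\,\mathcal E_t(\tilde r).
\]

Let $r$ keep the terms of $\tilde r$ of degree less than $d'$, where $d'=d$ in cases (a) and (c), and $d'=2d+1$ in case (b). In each case the choice of $\tau$ gives $|\tilde\beta|\epsilon^{d'}\le c^{d'}$. Hence
\[
\sup_{[0,4]}|\tilde r-r|\le2(12A^2c)^{d'}\le Cc/d .
\]
Also $2-\psi\le c/d$. Choosing $t\in\mathcal T$ by Lemma~\ref{lem:poly}, we get
\[
|L^{1/2}(\bar V^\top\tilde\beta-\psi\theta)|\ge\sqrt{g_0}\Big(\frac2{\sqrt{4608d}}-\frac{Cc}d\Big)\ge\sqrt{\frac{g_0}{4608d}}
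\]
for small $c$. Since $g_0=\tau/(4A^2d)$, this proves \eqref{eq:postloss}.

Under $Q_t$ and given the data, $\Lambda_t$ is the squared norm of a Gaussian vector. Its second moment is thus at most three times its squared mean. By the Paley--Zygmund inequality, it is at least half its mean with conditional probability at least $1/12$.

Let $\mathcal A_t=\{\Lambda_t\ge c_1\tau/(2d^2)\}$, enlarged in case (c) by $\{|\tilde\beta|>R\}$. We have shown that $\sum_tQ_t(\mathcal A_t\mid\text{data})\ge1/12$ on $\mathcal G$. By Lemmas~\ref{lem:PQ} and~\ref{lem:tv}, the minimum over $t$ of the data densities has integral at least $1-3\eta$ over $\mathcal G$. Hence $\sum_tQ_t(\mathcal A_t)\ge(1-3\eta)/12$, and for some $t$,
\[
P_t(\mathcal A_t)\ge\frac{1-3\eta}{36}-2\eta>\frac1{40}.
\]
The left side is an average, over parameters in $\Theta_k$, of the probability of $\mathcal A_t$. Together with \eqref{eq:Lambda}, this proves the claim and the theorem. \qed

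\end{document}
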